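# Multi-Instance Learning with Any Bag Function: A Tight Square Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized Multiple-Instance Learning (MIL), one hypothesis labels all the instances in a bag, and a known bag function combines these labels into a bag label. Sabato and Tishby showed that the resulting worst-case increase in VC-dimension is, up to constants, a factor between the logarithm of the sensitivity of the bag function and the logarithm of the bag size. These two factors can be exponentially far apart. We give bounds that hold for every bag function and do not involve the bag size. Let $v$ be the largest VC-dimension that the bag function produces from a class of VC-dimension one. We show that $v$ is asymptotically the logarithm of a tree variant of block sensitivity, and that every class of VC-dimension $d$ yields a bag class of VC-dimension $O(dv^2)$. The square is necessary already for $d=2$ and monotone bag functions. Over any bounded range of dimensions, every nondecreasing growth pattern that this bound allows does occur, up to constants. For real-valued bag functions and the pseudo-dimension, classes of dimension one again control all classes, but the square becomes a double exponential, which is also necessary.

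## 1. Introduction

Multiple-Instance Learning (MIL) originates in the work of Dietterich et al. (1997). Its examples are bags of instances, and only the bags carry observed labels. In the classical problem a bag is positive when one of its instances is positive. In *generalized MIL* the OR is replaced by an arbitrary known function $\psi$ of the instance labels. A class $\mathcal H$ of instance hypotheses then induces a class $\overline{\mathcal H}$ of bag hypotheses, whose VC-dimension determines the distribution-free sample complexity.

Sabato and Tishby (2012) analyzed this problem for all instance classes at once. The best bound that such an analysis can provide is $V(\psi,d)$, the largest VC-dimension of $\overline{\mathcal H}$ over all classes $\mathcal H$ of VC-dimension at most $d$. They bounded it using the bag size and the *sensitivity* of $\psi$, which is the largest number of single-bit changes of one input that each change $\psi$.

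**Theorem 1 (Sabato and Tishby, 2012, Theorems 6 and 7)** *If $\psi$ is a Boolean function of $r$ bits with sensitivity $s\ge1$, then*
$$d\lfloor\log s\rfloor\le V(\psi,d)\le\max\{16,\,2d\log(2er)\}.$$

For OR the two sides match. In general they do not, since a function that depends on all $r$ bits can have sensitivity $O(\log r)$. Both sides are linear in $d$, so one might expect a formula $V(\psi,d)=\Theta(d\cdot\phi(\psi))$ for a suitable complexity measure $\phi$. We show that no such measure exists, and we determine how close one can get.

The closest later work concerns autoregressive learning. Generating $n$ bits from a prompt and keeping the last one is a MIL problem whose bag function is a complete decision tree of depth $n$. Joshi et al. (2025) showed that the worst-case VC-dimension there is $\Theta(dn)$. Hanneke et al. (2026) classified the growth rates in $n$ that individual classes can have. Both works fix one family of bag functions. Closure bounds such as those of Ghazi et al. (2021) and Attias and Kontorovich (2024) concern a different operation, in which several independently chosen hypotheses are evaluated on one point. In MIL all the arguments of $\psi$ come from the same hypothesis.

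Our analysis uses a measure $\mathrm{tbs}(\psi)$, which is a block version of the tree sensitivity of Gopalan et al. (2016). It lies between $s$ and $r$, and its logarithm is asymptotically $V(\psi,1)$. We prove that every nonconstant Boolean bag function satisfies
$$d\lfloor\log \mathrm{tbs}(\psi)\rfloor\le V(\psi,d)\le 13\,d\log^2(32\,\mathrm{tbs}(\psi)).$$
The lower bound is tight up to constants for OR. For the upper bound we construct monotone functions with
$$V(\psi,1)=\Theta(\sqrt{\log r})\qquad\text{and}\qquad V(\psi,d)=\Theta(d\log r)\quad\text{for all }d\ge2.$$
The jump can be placed at any fixed dimension, or divided among several dimensions.

For real-valued hypotheses, Sabato and Tishby bounded the pseudo-dimension of the bag class when $\psi$ is composed of maxima and minima. They asked whether their assumptions on bag functions are necessary. We show that if $\psi$ produces pseudo-dimension at most $p$ from classes of pseudo-dimension one, then it produces at most $d\cdot2^{2^{2p+5}}$ from classes of pseudo-dimension $d$. The double exponential cannot be avoided. We also show that among continuous bag functions that commute with changes of scale and origin, their assumption is necessary for any finite bound.

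Section 2 fixes notation. Section 3 treats binary MIL, and Section 4 treats real-valued bag functions. Section 5 summarizes the results and lists what remains open.

## 2. Notations and Definitions

We write $[k]=\{1,\dots,k\}$, take logarithms in base 2, and use the labels $0$ and $1$. A bag is a tuple $\bar{\mathbf x}=(x[1],\dots,x[r])$ of instances. Given a bag function $\psi$, an instance hypothesis $h$ induces the bag hypothesis $\overline h(\bar{\mathbf x})=\psi(h(x[1]),\dots,h(x[r]))$. We let $\overline{\mathcal H}=\{\overline h\mid h\in\mathcal H\}$.

For $\psi:\{0,1\}^r\to\{0,1\}$ and $d\ge1$, the supremum that defines $V(\psi,d)$ ranges over all instance domains. Given $m$ bags, a *position* is a pair $(i,j)\in[m]\times[r]$, and refers to instance $j$ of bag $i$. Viewing hypotheses as functions of positions does not increase the VC-dimension. In our constructions the positions themselves serve as instances.

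For a real-valued class, a *test* is a pair $(x,\theta)$, and its value on $f$ is $\mathbb 1[f(x)\ge\theta]$. The *pseudo-dimension* is the largest size of a shattered set of tests. For $\psi:\mathbb R^r\to\mathbb R$, we define $P(\psi,d)$ like $V(\psi,d)$, with pseudo-dimension in place of VC-dimension. It may be infinite.

Taking the product of two classes on disjoint domains adds their dimensions, and the union of their shattered sets of bags is shattered. Therefore
$$V(\psi,d+d')\ge V(\psi,d)+V(\psi,d'),\qquad P(\psi,d+d')\ge P(\psi,d)+P(\psi,d').\tag{1}$$

By Sauer's lemma (Sauer, 1972), a class of VC-dimension at most $d$ has at most $(en/d)^d$ patterns on any set of at most $n$ points, provided $n\ge d$. The next lemma is the counting argument behind Theorem 1.

**Lemma 2** *Let $n\ge1$. If a class of VC-dimension at most $d$ has $2^m$ distinct patterns on a set of at most $mn$ points, then $m\le2d\log(3n)$.*

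**Proof** We may assume that $x=m/d\ge1$. Sauer's lemma gives $2^x\le exn$, and $ex\le3\cdot2^{x/2}$ for all $x>0$. ■

**Block trees and certificates**

**Definition 3** *A* block tree *on an index set $J$ is a finite tree whose vertices are labeled by vectors in $\{0,1\}^J$, such that every coordinate changes along at most one edge. Let $\psi:\{0,1\}^r\to\{0,1\}$. An edge of a block tree on $[r]$ is* sensitive *if $\psi$ differs on its two endpoints. The* tree block sensitivity *$\mathrm{tbs}(\psi)$ is the largest number of sensitive edges in such a tree.*

Restricting to stars gives the block sensitivity of Nisan (1991). Requiring every edge to be sensitive and to change a single coordinate gives tree sensitivity.

The measure can be far from both $r$ and $s$. The address function has $n$ address bits, which select one of $2^n$ data bits. A block tree contains at most $n+1$ addresses, so $\mathrm{tbs}\le2n+1$. In the other direction, take a complete decision tree of depth $n$ that has a separate coordinate at each internal node and outputs the last bit read. Its sensitivity is at most $n$. Label each node by the indicator of the ancestors at which the answer was $1$. This gives a block tree with at least $2^{n-1}$ sensitive edges. Gopalan et al. (2016) observed such an exponential gap for tree sensitivity.

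Let $g:\Sigma^r\to\{0,1\}$, where $\Sigma$ is any set. A set $B\subseteq[r]$ is a *sensitive block* at $z$ if $g(z')\ne g(z)$ for some $z'$ that agrees with $z$ outside $B$. A set $Q\subseteq[r]$ is a *certificate* for $z$ if $g(z')=g(z)$ whenever $z'$ agrees with $z$ on $Q$. Nisan's bound on certificates holds for any alphabet, with the same proof.

**Lemma 4 (Nisan, 1991)** *If no point has more than $t$ pairwise disjoint sensitive blocks, then every point has a certificate of size at most $t^2$.*

**Proof** Take a maximal collection of disjoint minimal sensitive blocks at $z$. Its union meets every sensitive block, so it is a certificate. Let $B$ be one of these blocks, with witness $z'$. By minimality, resetting any one coordinate of $z'$ in $B$ to its value in $z$ restores the value $g(z)$. Thus $z'$ has $|B|$ disjoint sensitive blocks, and $|B|\le t$. ■

## 3. Binary MIL

Throughout this section $\psi$ is a nonconstant Boolean function. We first determine $V(\psi,1)$. We then bound $V(\psi,d)$ in terms of it, and show that the bound cannot be improved.

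### 3.1 Classes of VC-Dimension One

The tree structure of these classes is classical (Buneman, 1971; see also Ben-David, 2015). We include the proof because Section 4 uses its construction.

**Lemma 5** *A finite nonempty set $A\subseteq\{0,1\}^J$ has VC-dimension at most one if and only if it is contained in the set of labels of a block tree.*

**Proof** In a block tree, deleting the edges on which two given coordinates change leaves at most three components. Hence the two coordinates are not shattered.

Conversely, fix $z_0\in A$ and let $D_j=\{z\in A\mid z[j]\ne z_0[j]\}$. Since no two coordinates are shattered, any two of these sets are nested or disjoint. The distinct nonempty sets $D_j$, together with the root $A$, thus form a tree under inclusion. Label a vertex $X$ by the vector that differs from $z_0$ exactly on $\{j\mid X\subseteq D_j\}$. Coordinate $j$ changes only on the edge above $D_j$. Every $z\in A$ is the label of the smallest vertex that contains it. ■

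**Theorem 6** *Let $t=\mathrm{tbs}(\psi)$. Then*
$$\lfloor\log t\rfloor\le V(\psi,1)\le\log t+O(\log\log 4t).$$
*Consequently, $V(\psi,d)\ge d\lfloor\log t\rfloor$ for all $d$.*

**Proof** Let $m=\lfloor\log t\rfloor$, and take a block tree with distinct sensitive edges $e_y$, for $y\in\{0,1\}^m$. Replace each label by $m$ copies of itself, which gives a block tree on $[m]\times[r]$. Subdivide each $e_y$ by a new vertex. As its $i$th copy, use the original label of the endpoint of $e_y$ on which $\psi$ equals $y[i]$. Each coordinate still changes at most once. By Lemma 5 the new vertices form a class of VC-dimension at most one, and they realize all labelings of the $m$ bags.

Conversely, suppose that $2^m$ hypotheses from a class of VC-dimension at most one shatter $m$ bags. Place them in a block tree on the positions. Since $2^m$ different vectors of bag labels occur in the tree, at least $2^m-1$ edges change the label of some bag. Each bag accounts for at most $t$ such edges. Hence $2^m\le mt+1$, which gives the upper bound. The last claim follows from Eq. (1). ■

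### 3.2 VC-Dimension Upper Bound

A large class of bounded VC-dimension need not have a large subclass of VC-dimension one. We use an additional freedom: outside a certificate, instance labels can be changed without changing the bag label. We sample hypotheses along a binary tree so that their certificates interact only in a controlled way, and then complete the certificates to a block tree. To control the interactions we condition on frequently used coordinates. This idea is borrowed from black-box separations in cryptography (Impagliazzo and Rudich, 1989; Barak and Mahmoody-Ghidary, 2009).

**Theorem 7** *Let $t=\mathrm{tbs}(\psi)$. For every $d\ge1$,*
$$V(\psi,d)\le13\,d\log^2(32t)\le13\,d\,(V(\psi,1)+6)^2.$$

**Proof** The second inequality follows from Theorem 6. For the first, set
$$\lambda=\log(32t),\qquad L=\lfloor\lambda\rfloor,\qquad c=t^2,\qquad K=32\cdot4^Lc.$$
Then $2^L>16t$ and $cK\le2^{15}t^6$. Suppose that a class of VC-dimension at most $d$ shatters $m\ge13d\lambda^2$ bags. We will construct a block tree with more than $t$ sensitive edges.

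For each $y\in\{0,1\}^m$, fix a hypothesis that gives the bags the labels $y$. Let $z_i(y)\in\{0,1\}^r$ be its vector of instance labels on bag $i$, so that $\psi(z_i(y))=y[i]$. Disjoint sensitive blocks at a point yield a block tree that is a star. Lemma 4 therefore provides a certificate $Q_i(y)$ for $z_i(y)$ of size at most $c$.

**A sequence of partitions:** Call a position $(i,j)$ *heavy* in a nonempty set $F\subseteq\{0,1\}^m$ if $j\in Q_i(y)$ for at least a $1/K$ fraction of the vectors $y\in F$. At most $mcK$ positions are heavy in $F$.

Let $\Pi_0$ be the partition of $\{0,1\}^m$ with one cell. For $\ell<L$, obtain $\Pi_{\ell+1}$ by splitting each $F\in\Pi_\ell$ according to the values $z_i(y)[j]$ at all the positions that are heavy in $F$. Let $\Pi_{L+1}$ be the partition into singletons.

Write $x=m/d$. By Sauer's lemma, each of the first $L$ steps splits a cell into at most $(excK)^d$ parts. Therefore
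$$\log|\Pi_L|\le d\lambda(6\lambda+\log x-13)\le d\left(\frac{6x}{13}+\frac{x}{8\sqrt{13}}\right)\le\frac m2.\tag{2}$$
Here we used $\lambda\le\sqrt{x/13}$, and the inequality $\log x-13\le\sqrt x/8$, which holds for all $x>0$.

**A bag whose label is still uncertain:** Let $Y$ be uniform on $\{0,1\}^m$, and let $F$ be its cell in $\Pi_L$. By Eq. (2), the conditional entropy of $Y$ given $F$ is at least $m/2$. By subadditivity, there is an $i$ for which the conditional entropy of $Y[i]$ is at least $1/2$. Fix this $i$.

Let $\pi=\mathbb P[Y[i]=1\mid F]$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$, so Jensen's inequality gives
$$\mathbb E[2\pi(1-\pi)]\ge1/8.\tag{3}$$

**A random tree:** Take the complete binary tree of depth $L+1$. We assign to each vertex $u$ of depth $\ell$ a cell $F_u\in\Pi_\ell$. The root receives $\{0,1\}^m$. Each child of $u$ independently receives a cell contained in $F_u$, with probability proportional to its size. Every leaf $a$ thus receives a singleton $\{y_a\}$. If $u$ is the lowest common ancestor of two distinct leaves $a$ and $b$, then given $F_u$, the vectors $y_a$ and $y_b$ are independent and uniform on $F_u$.

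Say that $a$ and $b$ *collide* if $u$ has depth less than $L$, and there is a $j\in Q_i(y_a)\cap Q_i(y_b)$ such that $(i,j)$ is not heavy in $F_u$. Given $F_u$ and $y_a$, there are at most $c$ candidates for $j$, and each belongs to $Q_i(y_b)$ with probability less than $1/K$. There are fewer than $2\cdot4^L$ pairs of leaves. Hence the probability of any collision is at most $2\cdot4^Lc/K=1/16$.

Let $N$ count the vertices of depth $L$ whose two children $a,b$ satisfy $y_a[i]\ne y_b[i]$. By Eq. (3), $\mathbb E[N]\ge2^L/8$. Since $N\le2^L$,
$$\mathbb E\big[N\cdot\mathbb 1[\text{no collision}]\big]\ge2^L/16>t.$$
Fix an outcome with no collision and with $N>t$.

**Completion to a block tree:** We label the vertices by vectors in $\{0,1\}^r$, one coordinate $j$ at a time. Let $U_j$ be the set of leaves $a$ with $j\in Q_i(y_a)$. We want coordinate $j$ to equal $z_i(y_a)[j]$ at every $a\in U_j$. If $|U_j|\le1$, a constant coordinate achieves this.

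Otherwise, let $u$ be the lowest common ancestor of $U_j$, and let $u',u''$ be its children. We claim that $y\mapsto z_i(y)[j]$ is constant on $F_{u'}$ and constant on $F_{u''}$. If $u$ has depth $L$, these cells are singletons. If its depth is smaller, take leaves of $U_j$ below $u'$ and below $u''$. They do not collide, so $(i,j)$ is heavy in $F_u$, and the claim follows from the definition of the partitions. Use the constant of $F_{u'}$ on the subtree of $u'$, and the constant of $F_{u''}$ at all other vertices.

Every coordinate now changes along at most one edge, so we have a block tree. The label of each leaf $a$ agrees with $z_i(y_a)$ on its certificate, so $\psi$ equals $y_a[i]$ there. Each vertex counted by $N$ therefore has a sensitive edge to one of its children. This gives more than $t$ sensitive edges, a contradiction. ■

The proof does not need the bags to have equal sizes. When several sizes are allowed, even infinitely many, it applies with $t$ equal to the supremum of $\mathrm{tbs}$ over the sizes.

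### 3.3 VC-Dimension Lower Bounds

The sequence $V(\psi,1),\dots,V(\psi,k)$ is nondecreasing. For fixed $k$, Theorem 7 bounds its last term by a constant times the square of its first. We now show that, up to constants, there are no other constraints.

Fix integers $1\le v_1\le\dots\le v_k\le v_1^2$, and put $v_d=v_k$ for $d>k$. Let
$$q=2^{v_1},\qquad\rho_d=\lceil v_d/v_1\rceil,\qquad\rho=\rho_k\le v_1.$$
Consider the complete $q$-ary tree of depth $\rho$. The *type* of an internal node of depth $\ell$ is the least $\kappa$ with $\ell<\rho_\kappa$. Thus the nodes of type at most $d$ are those of depth less than $\rho_d$.

The bag function has one coordinate for each leaf. An internal node $u$ of type $\kappa$ has a coordinate $(u,S)$ for every nonempty set $S$ of at most $2^{\kappa-1}$ children of $u$. The *codeword* of a child $a$ is the vector $(\mathbb 1[a\in S])_S$. The codewords at $u$ are distinct and all have the same Hamming weight, denoted $w_u$.

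To compute $\psi(z)$, walk down from the root as follows.

- If the coordinates of the current internal node $u$ form the codeword of a child, move to that child.
- If they form no codeword, stop. Output $1$ if their weight exceeds $w_u$, and $0$ otherwise.
- At a leaf, output its coordinate.

This function is monotone. Let $z\le z'$, and consider the first node on their common walk at which their coordinates differ. If there is none, or if it is a leaf, then $\psi(z)\le\psi(z')$. At an internal node $u$, either $z$ has weight less than $w_u$, so that $\psi(z)=0$, or $z'$ has weight greater than $w_u$, so that $\psi(z')=1$.

The next two lemmas show that a class of VC-dimension $d$ can use all the children of nodes of type at most $d$, and only a few children of any other node.

**Lemma 8** *For $d\le k$, we have $V(\psi,d)\ge v_d$.*

**Proof** Let $m=\rho_dv_1\ge v_d$. Choose one leaf in the subtree of each of the $2^m$ nodes of depth $\rho_d$, and denote these leaves by $a_y$, for $y\in\{0,1\}^m$. Define $h_y$ on bag $i\in[m]$ as follows. Coordinate $(u,S)$ is $1$ exactly when the path to $a_y$ passes through a member of $S$. The coordinate of $a_y$ is $y[i]$, and the other leaf coordinates are $0$. The walk of $h_y$ ends at $a_y$ and outputs $y[i]$, so the $m$ bags are shattered.

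It remains to bound the VC-dimension of $\{h_y\}$. Suppose that $n\ge2$ positions are shattered, and associate with each of them the set of $y$ on which it equals $1$. No two of these sets can be nested or disjoint.

A node of depth at least $\rho_d$ gives sets of size at most one, so it supplies none of the positions. Two nodes with disjoint subtrees give disjoint sets. If $u'$ is a proper descendant of $u$, then each set at $u'$ is contained in, or disjoint from, each set at $u$. Hence all $n$ positions belong to a single node $u$ of type at most $d$, possibly in different bags.

Let $(u,S)$ be the coordinate of one of them. The $2^{n-1}$ patterns in which it equals $1$ must come from different children in $S$. Thus $2^{n-1}\le|S|\le2^{d-1}$, and $n\le d$. ■

**Lemma 9** *For all $d\ge1$, we have $V(\psi,d)\le2^{k+3}dv_d$.*

**Proof** Fix a class of VC-dimension at most $d$ and a bag. Call a node *reached* if the walk of some hypothesis on this bag visits it.

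Suppose that a node $u$ of type $\kappa>d$ has $2^{d+1}$ reached children. Index them by $\{0,1\}^{d+1}$, and let $S_j$ consist of those whose $j$th bit is $1$. Since $|S_j|=2^d\le2^{\kappa-1}$, the pairs $(u,S_1),\dots,(u,S_{d+1})$ are coordinates. They are shattered, which is impossible. So every node of type greater than $d$ has fewer than $2^{d+1}\le2^k$ reached children.

It follows that at most $q^{\rho_d}2^{k\rho}$ nodes are reached at each depth. A node has at most $q^{2^{k-1}}$ coordinates. The number of coordinates at reached nodes is therefore at most
$$n=(\rho+1)\,q^{\rho_d}\,2^{k\rho}\,q^{2^{k-1}},\qquad\text{where}\quad\log n\le(3+k+2^{k-1})v_d.$$
Two hypotheses that agree on these coordinates give the bag the same label. If $m$ bags are shattered, the class thus has $2^m$ patterns on at most $mn$ positions. Lemma 2 gives $m\le2d\log(3n)\le2^{k+3}dv_d$. ■

Combining the lemmas, and using Eq. (1) for $d>k$, proves the following theorem.

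**Theorem 10** *Let $1\le v_1\le\dots\le v_k\le v_1^2$ be integers, and let $v_d=v_k$ for $d>k$. There is a monotone Boolean bag function $\psi$ such that for all $d\ge1$,*
$$\frac{dv_d}{2k}\le V(\psi,d)\le2^{k+3}dv_d.$$

Our main lower bounds are also attained by separating hyperplanes. Let $\mathcal W_n$ be the class of maps $\mathbf x\mapsto\mathbb 1[\langle\mathbf w,\mathbf x\rangle\ge0]$ on $\mathbb R^n$. The first part below extends the hyperplane bound of Sabato and Tishby, up to constants, from OR to every bag function. It rests on the fact that classes of VC-dimension one have sign rank at most three (Alon et al., 2016).

**Corollary 11**

1. *For every $\psi$, the VC-dimension of $\overline{\mathcal W}_n$ is at least $\lfloor n/3\rfloor\lfloor\log\mathrm{tbs}(\psi)\rfloor$.*
2. *For every integer $v\ge1$ there is a monotone $\psi$ with $\log r=v^2+O(v)$, such that $v\le V(\psi,1)\le32v$ and $V(\psi,d)\ge\lfloor d/2\rfloor v^2$ for all $d$. For this $\psi$, the VC-dimension of $\overline{\mathcal W}_n$ is at least $\lfloor n/5\rfloor v^2$.*

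**Proof** For the first part, number the vertices of the tree constructed in Theorem 6 in depth-first order. Each position equals $1$ on an interval of numbers or on its complement. It is therefore the sign of a polynomial of degree at most two in the vertex number $a$. Represent the position by the coefficient vector, and the vertex by $\mathbf w=(1,a,a^2)$. Place $\lfloor n/3\rfloor$ copies of this construction in orthogonal coordinate subspaces.

For the second part, take $k=2$, $v_1=v$ and $v_2=v^2$. There are $2^{v^2}$ leaves and fewer internal nodes, and each node has at most $2^{2v}$ coordinates. The bounds on $V$ follow from Lemmas 8 and 9 and Eq. (1). In Lemma 8 with $d=2$, each position equals $1$ on a union of at most two intervals of leaves. The argument of the first part now applies with polynomials of degree at most four. ■

## 4. Real-Valued Bag Functions: Pseudo-Dimension

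In this section $\psi:\mathbb R^r\to\mathbb R$ is arbitrary, and $\psi_\theta(z)=\mathbb 1[\psi(z)\ge\theta]$. We use two kinds of classes $\{f_1,\dots,f_N\}$ of pseudo-dimension at most one. In a *star*, there is a function $f_0$ such that on each instance at most one $f_a$ differs from $f_0$. In a *chain*, the sequence $f_1(x),\dots,f_N(x)$ is weakly monotone for each $x$, in a direction that may depend on $x$. In both cases the values of the tests label a block tree, so Lemma 5 applies.

### 4.1 Pseudo-Dimension Upper Bound

A *grid* is a product $G_1\times\dots\times G_r$ of finite sets of reals. A *gap* in direction $j$ is a pair of consecutive elements of $G_j$. A gap is *essential* for $\psi_\theta$ if $\psi_\theta$ differs on two grid points that differ only by crossing this gap.

We use two classical results. Any family of more than $c!M^c$ distinct sets of size $c$ contains a *sunflower* of $M$ sets, meaning that all their pairwise intersections equal a common core (Erdős and Rado, 1960). Any sequence of $n^2$ reals has a weakly monotone subsequence of length $n$ (Erdős and Szekeres, 1935).

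**Lemma 12** *Suppose that $p=P(\psi,1)$ is finite, and let $c=2^{2p+3}$. For every $\theta$, every grid has at most $2^{2^{2c}}$ essential gaps.*

**Proof** Let $N=2^{p+1}$, and identify $[N]$ with $\{0,1\}^{p+1}$.

We first bound the certificates of $\psi_\theta$. Suppose that a point $z$ has $N$ disjoint sensitive blocks, with witnesses $z_a$. On bag $i\in[p+1]$, let $f_a$ take the values $z$ or $z_a$, whichever makes $\psi_\theta$ equal to $a[i]$. This is a star that shatters $p+1$ bags at threshold $\theta$, which is impossible. By Lemma 4, every point has a certificate of size at most $(N-1)^2$.

For each essential gap $e$, choose witnessing points $u_e\le u'_e$, and let $Q_e$ be the union of their certificates. Then $|Q_e|<2N^2=c$. Put $M=cN^{2^c}$, and note that
$$\log(c!M^c)\le c\,\big(2\log c+2^c(p+1)\big)\le2^{2c}.$$
Suppose that the lemma fails. Pad each $Q_e$ to size $c$ with private dummy elements, apply the sunflower lemma, and remove the padding. We obtain $M$ gaps whose sets $Q_e$ form a sunflower with a core $C$, where $|C|<c$.

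By the pigeonhole principle, there are $N^{2^c}$ of these gaps that either share one direction $j\in C$, or all have directions outside $C$. In the first case order them by their location in $G_j$. In the second case order them arbitrarily. Apply the Erdős–Szekeres theorem once for each coordinate in $C$. This leaves $N$ gaps, which we index by $a\in[N]$, such that every core coordinate of $u_a$ is monotone in $a$.

The core coordinates remain monotone if any of the points $u_a$ are replaced by $u'_a$. Indeed, a replacement affects a core coordinate only in the first case, and there $u_a[j]<u'_a[j]\le u_{a+1}[j]$.

For $i\in[p+1]$, let $z_{a,i}$ be the point among $u_a,u'_a$ on which $\psi_\theta$ equals $a[i]$. Define
$$f_a(i,j)=\begin{cases}z_{a,i}[j]&j\in C,\\ z_{b,i}[j]&j\in Q_b\setminus C\text{ for some }b\in[N],\\ 0&\text{otherwise.}\end{cases}$$
The sets $Q_b\setminus C$ are disjoint, so this is well defined. The values outside the core do not depend on $a$, so the class is a chain. On bag $i$, the function $f_a$ agrees with $z_{a,i}$ on $Q_a$, and hence $\psi_\theta$ equals $a[i]$. Again $p+1$ bags are shattered, a contradiction. ■

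**Theorem 13** *If $p=P(\psi,1)$ is finite, then for all $d\ge1$,*
$$dp\le P(\psi,d)\le d\cdot2^{2^{2p+5}}.$$

**Proof** The lower bound follows from Eq. (1). Suppose that $2^m$ functions from a class of pseudo-dimension at most $d$ shatter the tests $(\bar{\mathbf x}_i,\theta_i)$, for $i\in[m]$. For each bag, form the grid of the values that these functions take on its instances. For each gap $g<g'$ in direction $j$ that is essential for $\psi_{\theta_i}$, take the instance test $(x_i[j],g')$.

Two grid points that agree on these tests are joined by a path in the grid that crosses no essential gap. They therefore have the same value of $\psi_{\theta_i}$. By Lemma 12, our functions have $2^m$ patterns on at most $m\cdot2^{2^{2c}}$ instance tests. Lemma 2 gives $m\le2d(2^{2c}+2)\le d\cdot2^{4c}$, and $4c=2^{2p+5}$. ■

Sabato and Tishby (2012, Theorem 11) proved that $P(\psi,d)\le\max\{16,2d\log(2er)\}$ whenever $\psi$ is composed of maxima and minima of its arguments. Lemma 12 yields a converse. The end of the proof recovers a special case of the max-min representation of continuous selections (Bartels et al., 1995).

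**Corollary 14** *Let $\psi:\mathbb R^r\to\mathbb R$ be continuous, with $\psi(\alpha z+\beta\mathbf 1)=\alpha\psi(z)+\beta$ for all $\alpha>0$ and $\beta\in\mathbb R$. Then $P(\psi,1)$ is finite if and only if $\psi$ is composed of maxima and minima of its arguments.*

**Proof** One direction is the cited theorem. For the other, assume that $P(\psi,1)$ is finite.

We claim that $\psi_0(z)$ depends only on which coordinates of $z$ are negative, zero and positive. Otherwise $\psi_0$ differs on two points $u,u'$ that differ in a single coordinate $j$, where $u[j]$ and $u'[j]$ are nonzero and have the same sign. Let $\alpha=u'[j]/u[j]$. Then $\psi_0$ also differs on $\alpha^nu$ and $\alpha^nu'$ for every $n$. The $j$th coordinates of these pairs span intervals with disjoint interiors. A grid that contains many of the pairs has an essential gap in each of their intervals, contradicting Lemma 12.

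Now $\psi(z)\ge\theta$ holds exactly when $\psi_0(z-\theta\mathbf 1)=1$. This truth value changes at $\theta=\psi(z)$, so by the claim $\psi(z)$ is a coordinate of $z$. As a function of $z[j]$ alone, $\psi$ is thus continuous and equal at each point to $z[j]$ or to one of finitely many constants. Hence it is nondecreasing.

The set $\{\psi\ge0\}$ is therefore closed and upward closed. It follows that $\psi_0$ does not distinguish a zero coordinate from a positive one. So $\psi_0(z)=g(\{j\mid z[j]\ge0\})$ for a nonconstant monotone Boolean function $g$, and
$$\psi(z)=\max_{S:\,g(S)=1}\ \min_{j\in S}z[j].\qquad ■$$

### 4.2 Pseudo-Dimension Lower Bound

The repeated use of the Erdős–Szekeres theorem is responsible for the double exponential, and this loss is real. Our example is built on de Bruijn's extremal configuration for monotone subsequences of vectors (see Kruskal, 1953).

**Theorem 15** *For every $r\ge4$ there is a bag function $\psi:\mathbb R^r\to\mathbb R$, which is $1$-Lipschitz with respect to the infinity norm, such that*
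$$P(\psi,1)\le\log r+O(\log\log r)\qquad\text{and}\qquad P(\psi,d)\ge\lfloor d/r\rfloor\,2^{r-1}.$$
*In particular, for $p=P(\psi,1)$ and $d\ge r$, we have $P(\psi,d)\ge d\cdot2^{2^{(1-o(1))p}}$ as $r\to\infty$.*

**Proof** Let $n=2^{r-1}$, and let $\sigma_1,\dots,\sigma_n$ be the vectors in $\{-1,+1\}^r$ whose first coordinate is $+1$. For $b\in\{0,1\}^n$, put $z_b=\sum_\ell3^{-\ell}b[\ell]\sigma_\ell$. With $\eta=3^{-n}/4$, define
$$\psi(z)=\max\{0,\ \eta-\min_b\|z-z_b\|_\infty\}.$$
This function is $1$-Lipschitz. If $b$ and $b'$ first differ at index $\ell$, then the sign vector of $z_{b'}-z_b$ is $(b'[\ell]-b[\ell])\sigma_\ell$. Moreover, every coordinate of $z_{b'}-z_b$ exceeds $2\eta$ in absolute value.

**A class of pseudo-dimension at most $r$:** On bag $i\in[n]$, let $f_b$ take the values $z_b+\eta(1-b[i])\mathbf 1$. The value of this bag is $\eta\,b[i]$, so the $n$ bags are shattered. At position $(i,j)$ the functions are ordered according to $z_b[j]$, regardless of $i$. Two tests with the same $j$ are therefore nested, and the class has pseudo-dimension at most $r$. Thus $P(\psi,r)\ge n$, and Eq. (1) gives the lower bound.

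**Classes of pseudo-dimension one:** Each nontrivial set $\{\psi\ge\theta\}$ is a union of cubes of radius less than $\eta$ around the points $z_b$. Consider a sequence of points that is monotone in each coordinate. Suppose that it visits three different cubes, around $z_b,z_{b'},z_{b''}$, in this order. Then $z_{b'}-z_b$ and $z_{b''}-z_{b'}$ have the same sign vector. This forces $b'[\ell]-b[\ell]=b''[\ell]-b'[\ell]\ne0$ for some $\ell$, which is impossible for bits. So the sequence visits at most two cubes, each during a contiguous stretch. Hence $\psi_\theta$ changes at most four times along it.

Now suppose that $2^m$ functions from a class of pseudo-dimension at most one shatter $m\ge1$ bag tests. Apply the construction of Lemma 5 to all the tests at the $mr$ positions. At a single position, the sets $D_j$ form two nested families: one for thresholds above the value of the reference function, and one for the remaining thresholds. The childless vertices of the tree are pairwise disjoint sets, so there are at most $2mr$ of them. The tree is thus covered by $2mr$ paths.

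Along a path each test changes at most once, so the functions on the path form a chain. Such a chain realizes at most $4m+1$ labelings of the bags. Therefore $2^m\le2mr(4m+1)$, which gives the bound on $P(\psi,1)$. ■

## 5. Conclusions

We have shown that the worst-case behavior of any bag function is controlled by its behavior on classes of dimension one, and we have determined the cost of this reduction.

- For a Boolean bag function, $V(\psi,1)$ equals $\log\mathrm{tbs}(\psi)$ up to lower-order terms.
- For all $d$, $V(\psi,d)$ lies between $d\,V(\psi,1)$ and $O(d\,V(\psi,1)^2)$. Monotone functions attain both ends up to constants, for every $d\ge2$. Hence no measure $\phi$ satisfies $V(\psi,d)=\Theta(d\cdot\phi(\psi))$ for all $\psi$ and $d$.
- For fixed $k$, monotonicity and the square law describe all possible sequences $V(\psi,1),\dots,V(\psi,k)$, up to factors that depend only on $k$.
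- For real-valued bag functions the corresponding cost is doubly exponential, even for Lipschitz functions.
- Among continuous bag functions that commute with changes of scale and origin, only compositions of maxima and minima admit a finite pseudo-dimension bound.

Some questions remain. Our bounds do not locate $V(\psi,d)/d$ within the quadratic range for a given $\psi$. The constants in Theorem 10 depend on $k$, and we do not know how large $d$ must be, as a function of $r$, before $V(\psi,d)/d$ is within a constant factor of its limit. Finally, Theorems 13 and 15 leave the top exponent in the real-valued case between $(1-o(1))p$ and $2p+5$.
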